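# Reachable References: Offset-free Control Under Saturation Is Undecidable for One Fixed Sinusoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference is reachable if some input steers the tracking error to zero without violating the constraints. For linear plants with polytopic constraints and constant or periodic signals, the reachable setpoints form a polyhedron. In this work, we determine which sets occur when the signal consists of a setpoint and one non-periodic sinusoid. We consider the dense set of frequencies $2\pi(\sqrt2+j)/h$ with integers $j$ and $h\ge1$. For each of them, a bounded set is the set of reachable setpoints of a plant with rational data if and only if it is the intersection of a recursively enumerable family of rational half-spaces. Finite impulse response (FIR) plants with redundant, saturating inputs suffice. Hence, reachability of a setpoint is undecidable for one fixed plant, and the largest reachable setpoint can be a non-computable number. These results concern exactly zero offset. For the same class of FIR plants, a Model Predictive Control (MPC) scheme with horizon $N$ attains the optimal offset up to $O(1/N)$.

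## I. Introduction

Without constraints, the regulator equations decide whether a linear plant can track the signals of a linear signal generator [1]. With constraints, one usually assumes that the steady state given by these equations is admissible. This assumption underlies designs for saturated systems [2], [3] and for MPC [4]. If it fails, MPC schemes with artificial references converge to an optimal reachable reference instead [5], [6]. Brändle and Allgöwer [7] recently combined this idea with an internal model and a tube, in order to handle unknown constants and sinusoids together with bounded disturbances.

In [7], a steady state counts as reachable only if the state and the input are themselves produced by the signal generator. For constant signals and convex constraints, this loses nothing, because admissible trajectories can be averaged. It also loses nothing for exact tracking with a left-invertible plant without zeros on the unit circle, where the steady state is unique. In other cases, additional harmonics can be useful, for example if the inputs are redundant [8].

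For periodic signals, all harmonics fit into one linear program. However, a sampled sinusoid is periodic only if its frequency is a rational multiple of the sampling frequency. This raises the question of what the true set of reachable references is, and which test replaces the regulator equations.

Many questions about piecewise affine systems are undecidable [9]. For linear systems, point-to-point reachability is undecidable for finite unions of affine input sets, and at least as hard as the Positivity problem for polytopic ones [10]. Global asymptotic stability of a given linear MPC loop is also undecidable [11]. These results concern a prescribed initial state or a prescribed nonlinear feedback. Our question has neither, since it is convex and ignores every transient. Without the sinusoid, the existence of an infinite trajectory from a free real initial state is decidable, even for unbounded polyhedra [12].

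In this work, we show that one sinusoid changes this completely. For a dense set of explicit frequencies, we characterize the bounded sets of reachable setpoints. They are exactly the bounded convex sets that an algorithm can describe by listing half-spaces. Consequently, no algorithmic test is both necessary and sufficient for constrained output regulation.

The main step is a machine that runs an arbitrary program, yet comes close to its initial configuration whenever the sinusoid comes close to its maximum. This allows the sinusoid to enforce the start of a computation in steady state. The proof builds on several known ideas:

- Restarting a computation recursively goes back to Hooper [13], and our recursion resembles the one in [14].
- Stacks are encoded as real numbers as in [15], [16].
- Heavily discounted convex programs can have complicated optimal dynamics [17], [18]. We combine this with linear programming duality.
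- The form of the characterization is inspired by results in symbolic dynamics [19].

*Notation.* We write $\mathbb N^0$ for the non-negative integers and $\mathbf 1$ for the vector of ones. Vector inequalities and $[x]_+=\max(x,0)$ are taken componentwise. The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\oplus$ is the Minkowski sum. Polytopes are compact. A stack is an infinite word whose first symbol is its top. We set $\alpha=\sqrt2-1$ and $\omega_0=2\pi\sqrt2$, so that $\alpha^2=1-2\alpha$.

## II. Setup

We study the plant
$$
x(t+1)=Ax(t)+Bu(t)+v_x(t),\qquad e(t)=Cx(t)+v_e(t). \tag{1}
$$
A trajectory is *admissible* if $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$ at all times, where $\mathbb X$ and $\mathbb U$ are polytopes. The exogenous signal $v=(v_x,v_e)$ is
$$
v(t)=v_0+Vr+v_1\cos(\omega t+\theta) \tag{2}
$$
with setpoint $r\in\mathbb R^d$. The phase is $\theta=0$ unless stated otherwise. In the notation of [7], the signal generator is $p(z)=(1-z^{-1})(1-2\cos(\omega)z^{-1}+z^{-2})$, and the bounded disturbance is absent.

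A *problem* consists of rational data $(A,B,C,\mathbb X,\mathbb U,v_0,v_1,V)$. The frequency $\omega$ is fixed and is not part of the data.

**Definition 1.** A setpoint $r$ is *reachable* if there is an admissible trajectory on $\mathbb N^0$, from any initial state, with $e(t)\to0$. The input of such a trajectory is called *offset-free*. The set of reachable setpoints is denoted by $\mathcal R$.

This definition grants the controller full knowledge of the plant and the signal. We also use the *optimal offset*
$$
\gamma^*=\inf\ \limsup_{t\to\infty}\|e(t)\|,
$$
where the infimum is over all admissible trajectories.

Suppose that $v$ has period $T$. Averaging the shifts of an offset-free trajectory by multiples of $T$, and taking a limit point, gives an admissible $T$-periodic trajectory with $e\equiv0$. Hence, $\mathcal R$ is a polyhedron in this case. For the non-periodic case, we need two more notions.

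**Definition 2.** A problem is a *saturated FIR problem* if

- $v_x=0$, $A$ is nilpotent, and $(A,B,C)$ is minimal,
- the transfer matrix has full row rank at every $z\neq0$,
- $\mathbb U=[-1,1]^m$ and $A\mathbb X\oplus B\mathbb U\subseteq\mathbb X$.

In such a problem, the state constraints are never restrictive, and the initial state is forgotten after finitely many steps. The regulator equations are solvable for every $r$, so saturation is the only obstacle.

**Definition 3.** A set $\mathbb S\subseteq\mathbb R^d$ is *effectively convex* if an algorithm enumerates a finite or infinite list of closed rational half-spaces whose intersection is $\mathbb S$.

Lastly, reachability depends only on steady states.

**Lemma 1.** Let $\omega/2\pi$ be irrational. For each $r$, the following are equivalent.

a) For some $\theta$, there is an admissible trajectory on $\mathbb N^0$ with $e(t)\to0$.

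b) For every $\theta$, there is an admissible trajectory on $\mathbb Z$ with $e\equiv0$.

c) For $\theta=0$ and every $N$, there is an admissible trajectory on $\{0,\dots,N\}$ with $e\equiv0$.

*Proof.* Assume a), and let $\theta'$ be any phase. Choose $t_i\to\infty$ with $\omega t_i+\theta\to\theta'$ modulo $2\pi$. By compactness, the shifted trajectories $(x,u)(\cdot+t_i)$ have a pointwise convergent subsequence. Its limit proves b). Restriction gives c) from b). A pointwise limit along a subsequence $N\to\infty$ gives a) from c). ∎

## III. Reachable References

This section realizes every bounded, effectively convex set as a set of reachable setpoints. Section III-A constructs a symbolic clock that is synchronized with $\cos(\omega_0t)$. Section III-B attaches a program to this clock. Section III-C enforces the resulting nonlinear dynamics by linear inequalities, and Section III-D states the main result.

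### A. Clock

An *address* is an infinite word $a=a_1a_2\dots$ over the letters $\mathsf L,\mathsf M,\mathsf R$ that ends in $\mathsf M^\infty$. Its successor $a^+$ is defined by
$$
\begin{aligned}
\text{rule 1:}&& \mathsf L\,a'&\mapsto \mathsf R\,a',\\
\text{rule 2:}&& \mathsf R^{k+1}\mathsf L\,a'&\mapsto \mathsf L^{k}\mathsf M\,a',\\
\text{rule 3:}&& \mathsf R^{k}\mathsf M\,a'&\mapsto \mathsf L^{k+1}\mathsf R\,a',
\end{aligned}\tag{3}
$$
where $k\ge0$ and $a'$ is an address. Exactly one rule applies to each address. The clock is the sequence $a(0)=\mathsf M^\infty$, $a(t+1)=a(t)^+$. It is a symmetric variant of the adic representation of a rotation [20].

To relate the clock to the sinusoid, define
$$
\psi_{\mathsf L}(\varphi)=\tfrac{1-\alpha}2-\alpha\varphi,\qquad
\psi_{\mathsf M}(\varphi)=\alpha^2\varphi,\qquad
\psi_{\mathsf R}(\varphi)=-\tfrac{1-\alpha}2-\alpha\varphi .
$$
Let $\phi(\mathsf M^\infty)=0$ and $\phi(Xa)=\psi_X(\phi(a))$ for each letter $X$.

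**Lemma 2.** The clock has the following properties.

i) $\phi(a(t))\equiv\alpha t$ modulo $1$.

ii) Every finite word is a prefix of $a(t)$ for some $t$.

iii) If $a(t)$ starts with exactly $\nu<\infty$ letters $\mathsf M$, then $1-\cos(\omega_0t)\ge34^{-\nu-1}$.

*Proof.* i) Rule 1 changes $\phi$ by $\alpha-1$. The maps $\psi_{\mathsf L}$ and $\psi_{\mathsf R}$ have slope $-\alpha$ and fixed points $\alpha/2$ and $-\alpha/2$, respectively. With $\varphi=\phi(a')$, this gives
$$
\begin{aligned}
\phi(\mathsf R^{k+1}\mathsf La')+\tfrac\alpha2&=(-\alpha)^{k}\big(\alpha^2\varphi-\tfrac\alpha2\big)=\phi(\mathsf L^k\mathsf Ma')-\tfrac\alpha2,\\
\phi(\mathsf R^{k}\mathsf Ma')+\tfrac\alpha2&=(-\alpha)^{k}\big(\alpha^2\varphi+\tfrac\alpha2\big)=\phi(\mathsf L^{k+1}\mathsf Ra')-\tfrac\alpha2 .
\end{aligned}
$$
Thus, rules 2 and 3 change $\phi$ by $\alpha$.

ii) The maps $\psi_{\mathsf R},\psi_{\mathsf M},\psi_{\mathsf L}$ send $I=(-\frac12,\frac12)$ onto the disjoint intervals
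$$
\big(-\tfrac12,-\tfrac{\alpha^2}2\big),\qquad\big(-\tfrac{\alpha^2}2,\tfrac{\alpha^2}2\big),\qquad\big(\tfrac{\alpha^2}2,\tfrac12\big). \tag{4}
$$
Hence, the words $X_1\dots X_l$ of a given length correspond to disjoint, non-empty open intervals $\psi_{X_1}\circ\dots\circ\psi_{X_l}(I)\subseteq I$. Each $\phi(a)$ lies in the interval of the prefix of $a$. By i), the values $\phi(a(t))$ are dense in $I$, so they visit every such interval.

iii) Let $\varphi=\phi(a(t))$. By (4), we have $\alpha^{2\nu+2}/2\le|\varphi|\le\frac12$. Therefore,
$$
1-\cos(\omega_0t)=2\sin^2(\pi\varphi)\ge8\varphi^2\ge2\alpha^{4\nu+4}.
$$
The claim follows from $\alpha^{-4}=17+12\sqrt2<34$. ∎

### B. Program

Next, we let each maximal run of $\mathsf L$ or of $\mathsf R$ execute one instruction of a program. Each $\mathsf M$ suspends the program and starts a fresh copy. By Lemma 2 ii), some copies run arbitrarily long. By Lemma 2 iii), all suspended copies are deep in the memory whenever the sinusoid is near its maximum.

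**Lemma 3.** Let $\mathbb S\subseteq[-1,1]^d$ be effectively convex. There are an integer $K$, finitely many disjoint closed rational boxes $\mathbb B_j\subseteq[0,1]^{n_\zeta}$, some of them marked, and rational affine maps $f_j,g_j$ with the following properties. The recursion
$$
\zeta(t+1)=f_j(\zeta(t)),\quad \sigma(t+1)=g_j(\sigma(t),r)\quad\text{if }\zeta(t)\in\mathbb B_j, \tag{5}
$$
with $\zeta(0)=0$ and scalar $\sigma(0)=0$, is defined for all $t\in\mathbb N^0$. For every $r\in[-1,1]^d$:

i) $\|(\zeta(t),\sigma(t))\|\le K^2(1-\cos(\omega_0t))$ for all $t$.

ii) $r\in\mathbb S$ if and only if $\sigma(t)\ge0$ whenever $\zeta(t)$ lies in a marked box.

iii) The box containing $\zeta(t)$ determines the first letter of $a(t)$.

*Proof.* **Step 1: the program.** We use a counter program with finitely many labels and counters. It starts at label $q_0$ with all counters zero. An instruction can increment a counter, or test a counter for zero and decrement it otherwise. Such programs can carry out any algorithm [21].

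We add a real accumulator $\sigma$, which starts at zero and never affects the control flow. Its instructions are halving, doubling, and adding $\pm r_i$ for $i=0,\dots,d$, where $r_0=1$. Some labels are marked, and their instruction only passes to the next label.

The program never stops. It enumerates the half-spaces of $\mathbb S$ in the form $\sum_{i=0}^d c_ir_i\ge0$ with integers $c_i$. For each half-space, it computes binary expansions $|c_i|=\sum_{l<n}c_{il}2^l$ and proceeds as follows.

1. For $l=0,\dots,n-1$, it adds $\operatorname{sign}(c_i)c_{il}r_i$ for each $i$ and then halves. This yields $\sigma=2^{-n}\sum_ic_ir_i$.
2. It visits a marked label.
3. It undoes these accumulator instructions in reverse order.

Let $q_k$ and $\sigma_k(r)$ be the label and the accumulator after $k$ instructions. Let $n_k\ge0$ be the number of halvings not yet undone. With $D=2d+2$ and $r\in[-1,1]^d$, we have $|\sigma_k(r)|\le D$ and
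$$
r\in\mathbb S\iff\sigma_k(r)\ge0\text{ whenever }q_k\text{ is marked}. \tag{6}
$$

**Step 2: the program memory.** The *skeleton* of an address is obtained by replacing each maximal run of $\mathsf L$ or of $\mathsf R$ by a single letter. The letters $\mathsf M$ are all kept.

To each skeleton, we assign a label, an accumulator value, one binary stack per counter, and a log stack. The value of a counter is the number of leading ones of its stack. A log symbol is a tuple consisting of a letter, a label, and one bit per counter. We number the labels and the log symbols from zero, giving the number zero to $q_0$ and to $(\mathsf M,q_0,0,\dots,0)$. Fix $K\ge\max\{34,2D+1\}$ such that all these numbers are at most $K-2$.

For $\mathsf M^\infty$, the label is $q_0$, all stacks are $0^\infty$, and $\sigma=0$. Prepending a letter $X$ to a skeleton $s$ first pushes onto the log the tuple of $X$, the current label, and the top bits of the counters. Then:

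- If $X\neq\mathsf M$, one instruction is executed.
- If $X=\mathsf M$, the label is set to $q_0$ and a zero is pushed onto each counter stack. The accumulator becomes $\sigma/K$ if $s$ starts with $\mathsf M$, and $(\sigma+D)/K$ otherwise.

This is consistent, because prepending $\mathsf M$ fixes the memory of $\mathsf M^\infty$. The log contains the skeleton. Moreover, its top two symbols determine how to undo the last prepending.

Suppose that the skeleton consists of $k$ letters from $\{\mathsf L,\mathsf R\}$ followed by at least $\nu\ge1$ letters $\mathsf M$. Then the label is $q_k$ and
$$
\sigma=\sigma_k(r)+2^{-n_k}\kappa,\qquad 0\le\kappa\le K^{1-\nu}. \tag{7}
$$
Here $\kappa$ is the accumulator value directly after the leftmost $\mathsf M$ was prepended. To verify the bound, assume inductively that $\kappa\in[0,1]$. Then $\sigma\in[-D,D+1]$, so the next $\mathsf M$ again produces a value in $[0,1]$. Each further consecutive $\mathsf M$ divides this value by $K$.

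**Step 3: the run lengths.** Two more binary stacks $S(a)$ store the lengths of the runs. Let $\epsilon_{\mathsf L}(a)=0$ if $a_1=\mathsf R$, and $\epsilon_{\mathsf L}(a)=1$ otherwise. Let $\epsilon_{\mathsf R}(a)=0$ if $a_1=\mathsf L$, and $\epsilon_{\mathsf R}(a)=1$ otherwise. Set $S(\mathsf M^\infty)=(0^\infty,0^\infty)$. For $S(a)=(S_1,S_2)$, set
$$
S(\mathsf La)=(\epsilon_{\mathsf L}(a)S_1,\,S_2),\quad
S(\mathsf Ra)=(S_1,\,\epsilon_{\mathsf R}(a)S_2),\quad
S(\mathsf Ma)=(0S_2,\,0S_1).
$$
With $S_1,S_2,\epsilon_{\mathsf L},\epsilon_{\mathsf R}$ evaluated at $a'$, the rules (3) become
$$
\begin{aligned}
\text{rule 1:}&& (\epsilon_{\mathsf L}S_1,\ S_2)&\mapsto(S_1,\ \epsilon_{\mathsf R}S_2),\\
\text{rule 2:}&& (\epsilon_{\mathsf L}S_1,\ 1^k0S_2)&\mapsto(1^k0S_2,\ 0S_1),\\
\text{rule 3:}&& (0S_2,\ 1^k0S_1)&\mapsto(1^k0S_1,\ \epsilon_{\mathsf R}S_2).
\end{aligned}\tag{8}
$$
Each rule pops the first stack, possibly swaps the stacks, and pushes onto the second stack. In particular, the effort does not depend on $k$.

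**Step 4: one clock step needs boundedly many operations.** We first show that the top symbols of the stacks determine the applicable rule, whether $k=0$ in that rule, and the letter $a'_1$.

The first two skeleton letters determine the rule. For rule 3, the first three also determine whether $k=0$ and the letter $a'_1$. For rule 2, we have $k=0$ exactly if the second stack in (8) starts with $0$.

It remains to find $a'_1$ for rules 1 and 2. Let $X$ be the skeleton letter after the first $\mathsf L$. Then $a'_1\in\{\mathsf L,X\}$.

- If $X=\mathsf R$, then $a'_1=\mathsf L$ exactly if $\epsilon_{\mathsf L}=1$.
- If $X=\mathsf M$, then $a'_1=\mathsf L$ exactly if $S_1$ starts with $1$.

Both conditions are read from the top two symbols of the first stack in (8).

This information determines the update (8). It also determines the at most two letters that must be removed from the skeleton of $a$ to obtain that of $a'$, and the at most two letters that must then be prepended to obtain that of $a^+$. By Step 2, each removal or prepending inspects and changes boundedly many top symbols. Hence, there is a constant $J\ge1$ such that the label and the top $J$ symbols of all stacks determine a finite sequence of operations that turns the memory of $a$ into that of $a^+$.

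**Step 5: the encoding.** Encode a stack $s_1s_2\dots$ by $\sum_is_iK^{-i}$, and a label by its number divided by $K$. Let $\zeta(t)$ collect these values for the address $a(t)$, and let $\sigma(t)$ be its accumulator.

Since all digits are at most $K-2$, stacks with different prefixes of length $J$ lie in disjoint closed intervals. Each choice of a label and of these prefixes therefore defines one box $\mathbb B_j$. We mark the box if its label is marked. Pushing, popping a known digit, swapping, setting the label, and all accumulator operations and their inverses are rational affine maps. This gives (5), where the maps are arbitrary on boxes that do not occur.

**Step 6: the properties.** Property i) is trivial for $t=0$. For $t\ge1$, Lemma 2 i) gives $a(t)\ne\mathsf M^\infty$, so $a(t)$ starts with exactly $\nu<\infty$ letters $\mathsf M$. If $\nu\ge1$, the label is $q_0$, and every stack starts with at least $\nu-1$ zeros. Together with (7), this gives $\|(\zeta(t),\sigma(t))\|\le K^{1-\nu}$. The same bound holds for $\nu=0$, because $D+1\le K$. Now i) follows from Lemma 2 iii) and $K\ge34$.

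If $r\in\mathbb S$, then (6) and (7) give $\sigma(t)\ge0$ in every marked box. Conversely, suppose this holds, and let $q_k$ be marked. By Lemma 2 ii), for each $\nu$ some $a(t)$ starts with $k$ alternating letters from $\{\mathsf L,\mathsf R\}$ followed by $\mathsf M^\nu$. Then (7) yields $\sigma_k(r)\ge-K^{1-\nu}$. Letting $\nu\to\infty$ and using (6) proves ii).

Property iii) holds because the top log symbol contains the first letter. ∎

### C. Convex Constraints

The recursion (5) is not convex. We will write it as
$$
\eta_{k+1}=[F_k\eta_k+c_k]_+ \tag{9}
$$
with rational $F_k$ and $c_k$ that are periodic in $k$. To enforce (9), we relax it to inequalities and require a zero duality gap in a discounted linear program.

Choose a rational $\rho\in(0,1)$ with $\rho\|F_k^\top\|\le\frac14$ for all $k$. For vectors $\eta_k,y_k$ and scalars $b_k$, consider the linear constraints
$$
\begin{aligned}
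&\eta_{k+1}\ge0,\qquad \eta_{k+1}\ge F_k\eta_k+c_k,\\
&0\le y_k\le2\cdot\mathbf 1,\qquad y_k\le\mathbf 1+\rho F_{k+1}^\top y_{k+1},\\
&b_k=\mathbf 1^\top\eta_{k+1}-c_k^\top y_k+\rho\, b_{k+1}.
\end{aligned}\tag{10}
$$

**Lemma 4.**

i) Every bounded solution of (10) on $\mathbb N^0$ with $\eta_0=0$ and $b_0=0$ satisfies (9).

ii) Every bounded solution of (9) extends to a bounded solution of (10) with $|b_k|\le\|\eta_k\|_1/\rho$.

*Proof.* Let $\pi_k=\mathbf 1+\rho F_{k+1}^\top y_{k+1}$. If the entries of $y_{k+1}$ lie in $[0,2]$, then those of $\pi_k$ lie in $[\frac12,\frac32]$. Define
$$
\Gamma_k=y_k^\top(\eta_{k+1}-F_k\eta_k-c_k)+(\pi_k-y_k)^\top\eta_{k+1},\qquad
\beta_k=b_k-y_k^\top F_k\eta_k .
$$
Expanding $\Gamma_k$ shows that the last line of (10) is equivalent to
$$
\beta_k-\rho\beta_{k+1}=\Gamma_k. \tag{11}
$$

i) Since $\beta_k$ is bounded, (11) gives $\sum_k\rho^k\Gamma_k=\beta_0=0$. All products in $\Gamma_k$ are non-negative, so they all vanish. In each component, at least one of $y_k$ and $\pi_k-y_k$ is positive. Hence, in each component, one of the two lower bounds on $\eta_{k+1}$ is attained. This is (9).

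ii) Let $\chi_k$ be the diagonal matrix with ones where $\eta_{k+1}$ is positive and zeros elsewhere. The equations $y_k=\chi_k(\mathbf 1+\rho F_{k+1}^\top y_{k+1})$ define a contraction on the sequences with entries in $[0,2]$. Its fixed point satisfies the second line of (10) and $\Gamma_k=0$. Set $b_k=y_k^\top F_k\eta_k$. Then $\beta_k=0$, so (11) holds. The bound follows from $\|F_k^\top y_k\|\le1/(2\rho)$. ∎

The bound in ii) ensures that $b_k$ is small whenever $\eta_k$ is small. Thus, $b_k$ inherits the returns to the origin in Lemma 3 i).

### D. Main Result

**Theorem 5.** Let $\omega=2\pi(\sqrt2+j_0)/h$ with integers $j_0$ and $h\ge1$, and let $\mathbb S\subseteq\mathbb R^d$ be bounded. The following are equivalent.

i) $\mathbb S$ is the set of reachable setpoints of some problem.

ii) $\mathbb S$ is the set of reachable setpoints of some saturated FIR problem.

iii) $\mathbb S$ is effectively convex.

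The problem in ii) can be chosen such that no offset-free input is asymptotically almost periodic.

*Proof.* The implication from ii) to i) is trivial.

**i) implies iii).** By Lemma 1, $\mathcal R$ is the intersection over $N$ of the sets of setpoints that satisfy c) for that $N$. For fixed $N$, apply Fourier–Motzkin elimination to $x$ and $u$, keeping $r$ and the numbers $\cos(\omega t)$ as symbols. This yields finitely many inequalities $c^\top r\le\beta$, where $c$ is rational and $\beta$ is a rational affine combination of the $\cos(\omega t)$. As $\beta$ can be computed to any accuracy, we can enumerate all inequalities $c^\top r\le\beta'$ with rational $\beta'>\beta$. Doing this for all $N$ proves iii).

**iii) implies ii).** After scaling $r$, we may assume $\mathbb S\subseteq[-1,1]^d$ and apply Lemma 3. We first treat $\omega=\omega_0$.

*Writing (5) in the form (9).* Let $\mathbb B_j=\{\zeta\mid\underline\zeta_j\le\zeta\le\overline\zeta_j\}$. Starting from $\eta_{3t}=\zeta$, we use three steps.

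1. The vector $\eta_{3t+1}$ consists of $[\zeta]_+$ and of $[\underline\zeta_j-\zeta]_+$ and $[\zeta-\overline\zeta_j]_+$ for all $j$. Let $\delta_j(t)$ be the sum of the entries of the two blocks with index $j$. This is a linear function of $\eta_{3t+1}$, and it equals the $1$-norm distance from $\zeta$ to $\mathbb B_j$.
2. The vector $\eta_{3t+2}$ consists of the blocks $[f_j([\zeta]_+)-\Lambda_0\delta_j(t)\mathbf 1]_+$.
3. The vector $\eta_{3t+3}$ is the positive part of the sum of these blocks.

The boxes have positive distance from each other. For a large integer $\Lambda_0$, all blocks in the second step therefore vanish, except the one for the box containing $\zeta$. Hence, the solution of (9) with $\eta_0=0$ is bounded and satisfies $\eta_{3t}=\zeta(t)$.

*The inequality system.* Let $\xi(t)$ collect the unknowns $\sigma(t)$ and $(\eta_k,y_k,b_k)$ for $k=3t,3t+1,3t+2$. For a large integer $\Lambda$, we impose $\|\xi(t)\|\le\Lambda$, the constraints (10), and
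$$
\begin{aligned}
\|(\eta_{3t},b_{3t},\sigma(t))\|&\le\Lambda(1-\cos(\omega_0t)),\\
|\sigma(t+1)-g_j(\sigma(t),r)|&\le\Lambda\delta_j(t)&&\text{for all }j,\\
-\sigma(t)&\le\Lambda\delta_j(t)&&\text{for all marked }\mathbb B_j,\\
\|r\|&\le1 .
\end{aligned}\tag{12}
$$
We claim that this system has a solution on $\mathbb N^0$ if and only if $r\in\mathbb S$.

Let $r\in\mathbb S$. Take the solution of (5) and extend it by Lemma 4 ii). It is bounded uniformly in $r$. The first line of (12) follows from Lemma 3 i) and the bound on $b_{3t}$. For the box containing $\zeta(t)$, the second and third lines follow from (5) and Lemma 3 ii). For all other boxes, $\delta_j(t)$ is bounded away from zero. Thus, one sufficiently large $\Lambda$ works for all $t$ and all $r\in\mathbb S$.

Conversely, take any solution. At $t=0$, the first line of (12) forces $\eta_0=0$, $b_0=0$, and $\sigma(0)=0$. By Lemma 4 i), we have $\eta_{3t}=\zeta(t)$, and $\delta_j(t)=0$ for the box containing $\zeta(t)$. The second line then forces $\sigma(t)$ to follow (5). The last two lines and Lemma 3 ii) give $r\in\mathbb S$.

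*The plant.* The constraints (10) and (12) have the form
$$
H_0\xi(t+1)+H_1\xi(t)+H_2r+H_3+H_4\cos(\omega_0t)\le0 \tag{13}
$$
with rational coefficients. Choose an integer $\Lambda'\ge1$ such that the left side is at least $-2\Lambda'\mathbf 1$ whenever $\|\xi(t)\|,\|\xi(t+1)\|\le\Lambda$ and $\|r\|\le1$. For $u=(u^1,u^2)\in[-1,1]^m$, define
$$
\begin{aligned}
e(t)={}&\Lambda H_0u^1(t-1)+\Lambda H_1u^1(t-2)+\Lambda'\big(u^2(t-1)+\mathbf 1\big)\\
&+H_2r+H_3+H_4\cos(\omega t).
\end{aligned}\tag{14}
$$
With $\xi(t)=\Lambda u^1(t-2)$, an admissible $u^2(t-1)$ achieving $e(t)=0$ exists exactly if (13) holds.

The block $\Lambda'z^{-1}I$ gives the transfer matrix full row rank. Take a rational minimal realization. Its matrix $A$ is nilpotent, so the finite sum $\mathbb X=\bigoplus_{i\ge0}A^i\mathbb X_0$, with a rational box $\mathbb X_0\supseteq B\mathbb U$, satisfies $A\mathbb X\oplus B\mathbb U\subseteq\mathbb X$. We have obtained a saturated FIR problem.

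If $r\in\mathbb S$, a solution of (13) gives $e(t)=0$ for all $t\ge2$. If $r\in\mathcal R$, Lemma 1 b) with $\theta=0$ gives a solution of (13) with $\|\xi(t)\|\le\Lambda$, so $r\in\mathbb S$. Hence, $\mathcal R=\mathbb S$.

*Other frequencies.* For general $\omega$, replace the delays $1$ and $2$ in (14) by $h$ and $2h$. The residue classes of $t$ modulo $h$ then decouple. Since $h\omega\equiv\omega_0$ modulo $2\pi$, class $i$ is the previous problem with phase $\omega i$. By Lemma 1, each class admits an offset-free input exactly if $r\in\mathbb S$.

**The last statement.** Suppose that an offset-free input differs from an almost periodic sequence by a vanishing term. The shifts of an almost periodic sequence are precompact in the uniform norm. The limit in the proof of Lemma 1 can therefore be chosen almost periodic, with $\theta=0$ and $e\equiv0$. By the converse part above, $\zeta(t)$ is then almost periodic.

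Thus, there is a $T\ge1$ such that $\|\zeta(t+T)-\zeta(t)\|$ is smaller than the distance between any two boxes, for all $t$. By Lemma 3 iii), every $a(lT)$ with $l\in\mathbb N^0$ starts with $\mathsf M$. By (4), this gives $|\phi(a(lT))|<\alpha^2/2$ for all $l$, which contradicts the density of $lT\alpha$ modulo $1$. ∎

Every bounded signal of a linear signal generator is asymptotically almost periodic. For the plants in Theorem 5, artificial references as in [7] therefore miss every offset-free steady state, however many frequencies are added to $p(z)$. The following consequences apply to every design method.

**Corollary 6.** Let $\omega$ be as in Theorem 5.

i) There is a fixed saturated FIR problem with $d=2$ for which it is undecidable whether a given rational setpoint is reachable.

ii) There is a fixed saturated FIR problem with $\mathcal R=[0,r^*]$, where $r^*$ is not computable.

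iii) For $\omega=\omega_0$, there is a fixed problem with box constraints on $x$ and $u$, and with invertible $B$ and $C$, whose optimal offset is finite and not computable.

*Proof.* Let $\mathbb H\subseteq\{1,2,\dots\}$ be the halting set.

i) Apply Theorem 5 to
$$
\mathbb S=\{r\in[-1,1]^2\mid 4^{-l}-2^{-l}r_1+r_2\ge0\ \text{ for all }l\in\mathbb H\}.
$$
At $r=(2\cdot2^{-k},\frac34\cdot4^{-k})$ with $k\ge1$, the left side equals $(2^{-l}-\frac12 2^{-k})(2^{-l}-\frac32 2^{-k})$. This is negative exactly for $l=k$. Hence, $r$ is reachable if and only if $k\notin\mathbb H$.

ii) The number $r^*=1-\sum_{l\in\mathbb H}4^{-l}$ is not computable, as in [22], since its approximations would decide $\mathbb H$. Enumerating $\mathbb H$ gives rational upper bounds that converge to $r^*$. Thus, $[0,r^*]$ is effectively convex.

iii) Take (13) for $\mathbb S=[0,r^*]$. Make $r$ an additional component of $\xi$, and add the constraint $r(t+1)=r(t)$. This gives a system of the form (13) without the term $H_2r$, for which we choose $\Lambda'$ as before. Consider the state $x=(\xi,x')$ with
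$$
\begin{aligned}
\xi(t+1)&=u^1(t),\\
x'(t+1)&=H_1\xi(t)+H_0u^1(t)+u^2(t)+H_3+H_4\cos(\omega_0t),
\end{aligned}
$$
and the boxes $\|\xi\|\le\Lambda$, $\|u^1\|\le\Lambda$, $0\le u^2\le\mathbf 1$, and $-2\Lambda'\mathbf 1\le x'\le0$. The matrix $B$ is invertible. Every admissible trajectory solves the inequality system, and every solution gives an admissible trajectory with $u^2=0$. Hence, the component $r$ is constant and can take exactly the values in $[0,r^*]$.

Let $e$ consist of $r-2$ and of all other states, scaled by a positive rational factor so that their magnitude is at most one. Then $C$ is invertible and $\|e(t)\|=2-r$. Therefore, $\gamma^*=2-r^*$. ∎

The plant in iii) is controllable and observable, and its regulator equations have a unique solution, as assumed in [7]. These assumptions alone therefore do not make the true optimal offset computable. This does not conflict with the guarantees in [7], which concern a smaller class of steady states and tightened constraints.

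## IV. MPC

For stable plants with only input constraints, the obstruction disappears once a small additional offset is accepted. We show this by averaging plans, an idea taken from averaging fixed horizon control [23].

At each time $t$, consider the linear program
$$
\begin{aligned}
J_N(t)=\min_{x_k,u_k}\ &\max_{0\le k<N}\|Cx_k+v_e(t+k)\|\\
\text{s.t. }\ &x_{k+1}=Ax_k+Bu_k,\quad x_0\in\mathbb X,\quad u_k\in\mathbb U,
\end{aligned}
$$
with optimizers $x_k^*(t)$ and $u_k^*(t)$. It is also defined for negative $t$. We apply
$$
u(t)=\frac1N\sum_{k=0}^{N-1}u_k^*(t-k). \tag{15}
$$

**Proposition 7.** Suppose that $\omega/2\pi$ is irrational, $A$ is Schur stable, $v_x=0$, and $A\mathbb X\oplus B\mathbb U\subseteq\mathbb X$. Let $\gamma_N=\sup_{t\in\mathbb Z}J_N(t)$ and $c=\operatorname{diam}(\mathbb X)\sum_{i\ge0}\|CA^i\|$. From every $x(0)\in\mathbb X$, the input (15) gives an admissible trajectory with
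$$
\gamma_N\le\gamma^*\le\limsup_{t\to\infty}\|e(t)\|\le\gamma_N+\frac cN .
$$

*Proof.* Take any admissible trajectory. The limit in the proof of Lemma 1 yields a trajectory on $\mathbb Z$ whose error never exceeds the original limit superior. Each of its windows is feasible for the linear program, so $\gamma_N\le\gamma^*$.

The input (15) lies in $\mathbb U$ by convexity, which gives admissibility and the second inequality.

Let $\bar x(t)=\frac1N\sum_{k<N}x_k^*(t-k)$. Then $\|C\bar x(t)+v_e(t)\|\le\gamma_N$, and
$$
\bar x(t+1)-A\bar x(t)-Bu(t)=\tfrac1N\big(x_0^*(t+1)-x_N^*(t+1-N)\big).
$$
The right side has norm at most $\operatorname{diam}(\mathbb X)/N$. As $A$ is stable, $\limsup_{t\to\infty}\|C(x(t)-\bar x(t))\|\le c/N$. ∎

The value $J_N(t)$ depends only on the phase $\omega t$, with Lipschitz constant $\|v_1\|$. For computable $\omega$ and $r$, we can therefore approximate $\gamma_N$ on a grid, and hence compute $\gamma^*$ to any accuracy. Moreover, Proposition 7 and Lemma 1 show that $r$ is reachable exactly if $\gamma^*=0$. For the plant in Corollary 6 i), the optimal offset can thus be approximated arbitrarily well, although no algorithm decides whether it vanishes. The plant in Corollary 6 iii) is not covered, because its state constraints are restrictive.

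## V. Example

The plants in Theorem 5 are large, but their clock can be followed by hand. The table lists its first steps, omitting trailing letters $\mathsf M$ and trailing zeros. The last column is the number of instructions executed by the current copy of the program.

| $t$ | $a(t)$ | $\phi(a(t))$ | $S_1$ | $S_2$ | instructions |
|---|---|---|---|---|---|
| 0 | | $0$ | | | 0 |
| 1 | $\mathsf{LR}$ | $0.414$ | | 1 | 2 |
| 2 | $\mathsf{RR}$ | $-0.172$ | | 11 | 1 |
| 3 | $\mathsf{LLLR}$ | $0.243$ | 11 | 1 | 2 |
| 4 | $\mathsf{RLLR}$ | $-0.343$ | 1 | 01 | 3 |
| 5 | $\mathsf{MLR}$ | $0.071$ | 01 | | 0 |
| 6 | $\mathsf{LRLR}$ | $0.485$ | | 01 | 4 |
| 7 | $\mathsf{RRLR}$ | $-0.101$ | | 101 | 3 |
| 8 | $\mathsf{LMR}$ | $0.314$ | 101 | | 1 |

The value $\phi$ advances by $\alpha$ modulo $1$, as stated in Lemma 2. At $t=5$, the sinusoid is close to its maximum, with $\cos(5\omega_0)\approx0.90$. The address starts with $\mathsf M$, so the running copy is suspended and a fresh copy is at its initial label. At $t=6$, the fresh copy is removed, and the suspended copy advances further than before.

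## VI. Conclusion

We characterized the bounded sets of reachable setpoints of constrained linear plants with rational data and one sinusoid of frequency $2\pi(\sqrt2+j)/h$. They are exactly the bounded, effectively convex sets, and FIR plants with input saturation already produce all of them. The regulator equations therefore have no exact, decidable counterpart under constraints, while the optimal offset of these FIR plants can still be approached by MPC.

The construction uses the arithmetic of $\sqrt2$ and plants of large dimension. We have not settled whether the characterization holds for other non-periodic frequencies, in particular those for which $p(z)$ has rational coefficients.

## References

[1] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, 1977.

[2] Z. Lin, A. A. Stoorvogel, and A. Saberi, "Output regulation for linear systems subject to input saturation," *Automatica*, vol. 32, 1996.

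[3] T. Govindaraj and L. Paunonen, "Output regulation for impedance passive systems with input saturation," arXiv:2506.16365, 2025.

[4] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[6] P. Krupa, D. Limon, and T. Alamo, "Recent advancements on MPC for tracking: periodic and harmonic formulations," arXiv:2406.16496, 2024.

[7] F. Brändle and F. Allgöwer, "Robust IMMPC: An offset-free MPC for rejecting unknown disturbances," arXiv:2604.00564, 2026.

[8] G. Valmorbida and S. Galeani, "Nonlinear output regulation for over-actuated linear systems," in *Proc. IEEE Conf. Decision and Control*, 2013.

[9] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

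[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019, arXiv:1802.06575.

[11] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[12] T. Karimov and J. Ouaknine, "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770, 2026.

[13] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[14] J. Cassaigne, N. Ollinger, and R. Torres-Avilés, "A small minimal aperiodic reversible Turing machine," *J. Comput. Syst. Sci.*, vol. 84, 2017.

[15] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theor. Comput. Sci.*, vol. 132, 1994.

[16] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

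[17] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, 1986.

[18] K. Nishimura and M. Yano, "Chaotic solutions in dynamic linear programming," *Chaos, Solitons & Fractals*, vol. 7, 1996.

[19] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[20] A. M. Vershik and N. A. Sidorov, "Arithmetic expansions associated with a rotation of the circle and with continued fractions," *St. Petersburg Math. J.*, vol. 5, 1994.

[21] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[22] E. Specker, "Nicht konstruktiv beweisbare Sätze der Analysis," *J. Symbolic Logic*, vol. 14, 1949.

[23] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.
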